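\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\nz}[1]{\|#1\|_{\varepsilon}}

\title{Robust and adaptive practical stabilization of integrator chains
with bounded uncertainty and an order-optimal margin for actuator lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with a perturbed integrator chain of any length, driven through an actuator with lag, such as a time-varying delay or a stable linear filter of unit static gain. The state is measured exactly. The lag, the bounds on the input gain and the bound $\Phi$ on the input-referred perturbation are all unknown. We give an adaptive controller that confines the state to a prescribed box after a finite time, from every initial condition, with a control amplitude that never exceeds $(1+\eta)\Phi$, for any chosen $\eta\in(0,1]$. The bound $\Phi$ must be taken above a floor that the designer can make arbitrarily small, and the lag must obey an explicit inequality, which is void for an ideal actuator. Up to a constant depending only on the length of the chain, this inequality is necessary for every deterministic causal controller, even one that knows the bounds and the delay. A restarted version of the controller keeps all signals bounded for every lag. Its accuracy has the optimal order, down to a level that grows with $\Phi$ as slowly as desired. Some growth is unavoidable.
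\end{abstract}

\section{Introduction}
A perturbed chain of integrators describes the tracking error of many uncertain nonlinear systems. In applications the size of the uncertainty is seldom known, and the control acts through an actuator that does not respond at once. These two difficulties call for opposite remedies: the first one for a large gain, the second one for a small gain.

When the bounds are known, the effect of the actuator is well understood. Levant \cite{Levant} and Levant and Fridman \cite{LevantFridman} showed that homogeneous sliding mode controllers of order $r$ keep the $i$-th state within $O(\tau^{r+1-i})$, where $\tau$ is the sampling step or the time constant of the actuator. Liberzon and Trenn \cite{LiberzonTrenn} allowed delays in a bang-bang funnel controller, under feasibility conditions that involve the bounds.

For unknown bounds, Plestan et al.\ \cite{Plestan} used gains that can both increase and decrease. Harmouche et al.\ \cite[Theorem 3]{HLC} treated chains of arbitrary length. Their trajectories approach a prescribed neighborhood of the origin at arbitrarily large times, but the ultimate bound depends on the uncertainty. Barrier functions removed this dependence \cite{CHL,Obeid}. In particular, Laghrouche et al.\ \cite{Barrier} obtained confinement to shrinking neighborhoods, with an asymptotic bound on the control that is essentially linear in the uncertainty, and Chitour et al.\ \cite{COLF} considered unbounded perturbations. Funnel control \cite{BIR} gives related guarantees. In these designs the control acts instantaneously. Ovalle et al.\ \cite{Ovalle} proved that a predefined set cannot be kept invariant under sampling for all perturbation bounds. They recovered invariance for first order systems when a known actuator capacity exceeds the perturbation. Berger et al.\ \cite{BBHR} handled higher order nonlinear systems with delays, provided that the delays are known exactly and the input gain approximately. Zhang et al.\ \cite{Zhang} allowed an unknown delay with a known upper bound.

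Here the bounds and the actuator are unknown at the same time. We make three contributions. The main one is an adaptive controller that achieves a prescribed ultimate accuracy, globally, with an amplitude that stays within a factor $1+\eta$ of the perturbation bound at all times. It needs exact state measurements, an arbitrarily small floor on that bound, and the smallness of an explicit index $E_\eta$, which vanishes in the setting of \cite{HLC,Barrier}. Secondly, restarting this controller removes the restriction on the lag, at the cost of a larger control and of an accuracy that depends on the plant. Thirdly, we prove converse results. They show that the condition on $E_\eta$ is optimal up to a constant depending only on $r$, and that barrier type controllers blow up on plants with arbitrarily small $E_\eta$. We know of no earlier adaptive controller whose lag margin matches, in all the parameters, that of the best controller designed with full knowledge.

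Several of our tools are borrowed. The sliding variable is made of Teel's nested saturations \cite{Teel}, whose derivatives were bounded by Laporte et al.\ \cite{Laporte}. Switching a gain when a monitored inequality fails is classical \cite{MillerDavison,Hsu}, and the timing of the control switches has been used for adaptation in \cite{Bartolini}. The new element is the adaptation rule: a fast failure changes the time scale of the sliding variable, and only a slow failure raises the amplitude.

Section 2 states the problem. Section 3 treats known bounds and Section 4 unknown bounds. The converse results are in Section 5, and Section 6 concludes.

\section{Problem Formulation}
For $r\ge1$, we study the system
\begin{equation}\label{sys}
\dot z_i=z_{i+1},\quad i=1,\dots,r-1,\qquad \dot z_r=\varphi(t)+\gamma(t)v(t),
\end{equation}
where $z\in\mathbb R^r$ is measured and $v$ is the output of an actuator with input $u$. The functions $\varphi$ and $\gamma$ are only assumed to be measurable and to satisfy
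\begin{equation}\tag{H1}
0<\gamma_m\le\gamma(t)\le\gamma_M,\qquad |\varphi(t)|\le\Phi\,\gamma(t),
\end{equation}
with $\Phi>0$. The hypothesis $|\varphi|\le\bar\varphi$ of \cite{HLC} gives (H1) with $\Phi=\bar\varphi/\gamma_m$.

We set $u(t)=0$ for $t<0$. The actuator is a causal map $u\mapsto v$ from locally bounded Borel signals to measurable signals, Lipschitz for the supremum norm on each bounded interval. We assume that there is a nonincreasing function $\omega:[0,\infty)\to[0,\infty)$ such that
\begin{equation}\tag{H2}
|v(t)-u(t)|\le\sup_{s\ge0}\,\omega(s)\,|u(t-s)-u(t)|,\qquad
\tau:=\int_0^\infty\omega(s)\,ds<\infty .
\end{equation}
We call $\tau$ the \emph{lag}. Note that $s\,\omega(s)\le\tau$. The following actuators are covered.
\begin{itemize}
\item The ideal actuator $v=u$, with $\tau=0$.
\item Any measurable delay $v(t)=u(t-d(t))$ with $0\le d(t)\le\tau$, including a sample-and-hold of $u$. Here $\omega$ is the indicator function of $[0,\tau]$.
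\item Any filter $v(t)=\int_0^\infty f(s)u(t-s)\,ds$ with $\int_0^\infty f=1$ and $|f(s)|\le (M/\mu)\exp(-s/\mu)$. Here $\omega(s)=2M\exp(-s/(2\mu))$ and $\tau=4M\mu$. The filter may have any order and need not be minimum phase.
\end{itemize}

The designer chooses tolerances $\eps_1\in(0,\infty)$ and $\eps_2,\dots,\eps_r\in(0,\infty]$, and a number $\eta\in(0,1]$. Put $\nz z=\max_i|z_i|/\eps_i$. Our goal is to obtain $\nz{z(t)}\le1$ for all large $t$, with $|u(t)|\le(1+\eta)\Phi$ for all $t$. We will see that the feasibility of this goal is governed by the index
\begin{equation}\label{index}
E_\eta=\max_{1\le i\le r}\ \frac{\eta\gamma_m\Phi}{\eps_i}
\left(\frac{\gamma_M\tau}{\eta\gamma_m}\right)^{r+1-i}.
\end{equation}

Between two parameter updates our feedbacks are bounded and globally Lipschitz in $z$. The contraction principle therefore gives a unique Carath\'eodory solution, with no finite escape time. We write $\sigma(s)=s/\max(1,|s|)$ and $N=2^{r+3}$. Upper limits are taken as time tends to infinity, and are essential ones for functions defined almost everywhere.

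\section{Design of robust controller}
We first construct the feedback, together with a test that tells from the measurements whether it is working. Let $n=r-1$ and $\ell_j=3(2^j-1)$, so that $\ell_0=0$ and $\ell_j=2\ell_{j-1}+3$. Following \cite{Teel}, define for $x\in\mathbb R^r$ and $j=1,\dots,n$
\[
y_j=\sum_{l=0}^{n-j}\binom{n-j}{l}x_{j+l},\qquad
g_0=0,\qquad g_j=\ell_j\,\sigma\!\left(\frac{y_j+g_{j-1}}{\ell_j}\right),
\]
and let $S=x_r+g_n$.

\begin{lemma}\label{lem1}
Let $x(\theta)$ be a locally Lipschitz curve on an interval starting at $0$, along which $x_i'=x_{i+1}$ for $i\le n$ and $|S|\le2$. Then:
\begin{description}
\item[$(i)$] $|g_n'|\le3\cdot2^r$ almost everywhere;
\item[$(ii)$] $\max_i|x_i(\theta)|\le3^r$ for $\theta\ge P(|x(0)|)$, where $P$ is a nondecreasing function depending only on $r$;
\item[$(iii)$] if the interval is $[0,\infty)$, then $\limsup|g_n'|\le2^r\limsup|S|$.
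\end{description}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem1}]
The case $r=1$ is trivial. We have $y_n'=x_r$ and, by Pascal's rule, $y_j'=y_{j+1}+y_{j+1}'$. Hence $y_j'=y_{j+1}+\dots+y_n+x_r$. Call layer $l$ linear when $|y_l+g_{l-1}|\le\ell_l$, so that $g_l=y_l+g_{l-1}$. If all layers $l>j$ are linear, then $g_n=y_n+\dots+y_{j+1}+g_j$, and so
\begin{equation}\label{yj}
y_j'=S-g_j .
\end{equation}

$(i)$ Take an interior time at which all the $g_j$ are differentiable. Let $p$ be the largest index with $|y_p+g_{p-1}|\ge\ell_p$, or $p=0$ if there is none. Then $g_p$ is at an extremum, so $g_p'=0$ and $g_n'=\sum_{j>p}y_j'$. By \eqref{yj}, $|g_n'|\le\sum_{j=1}^n(2+\ell_j)\le3\cdot2^r$.

$(ii)$ We argue by descending induction on $j$. Suppose that all layers $l>j$ are linear from time $\theta_j$ on, with $\theta_n=0$. When $|y_j|\ge\ell_{j-1}+3$, the number $g_j$ has the sign of $y_j$ and $|g_j|\ge3$, so \eqref{yj} gives $|y_j|'\le-1$. From time $\theta_{j-1}=\theta_j+|y_j(\theta_j)|$ on, we thus have $|y_j|\le\ell_{j-1}+3=3\cdot2^{j-1}$, and layer $j$ is linear. At all times $|x_r|\le2+\ell_n\le3^r$, so $|x(\theta)|$ is bounded in terms of $\theta$ and $|x(0)|$. Hence $\theta_0$ is bounded in terms of $|x(0)|$. For $\theta\ge\theta_0$, the inversion formula $x_j=\sum_l(-1)^l\binom{n-j}{l}y_{j+l}$ yields $|x_j|\le2^{j-1}3^{r-j}\le3^r$.

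$(iii)$ Put $d_j=S-g_j$. After $\theta_0$ we have $y_j'=d_j=d_{j-1}-y_j$. Therefore $\limsup|y_j|\le\limsup|d_{j-1}|$ and $\limsup|d_j|\le2\limsup|d_{j-1}|$. Since $d_0=S$ and $g_n'=\sum_{j=1}^nd_j$, the claim follows.
\end{proof}

Given $K,a,h>0$ and $\kappa\in(0,1]$, the feedback is
\begin{equation}\label{ctrl}
u=-K\,\sigma\big(S(x)/\kappa\big),\qquad x_i=\frac{z_i}{a\,h^{r+1-i}} .
\end{equation}
A prime denotes the derivative in $\theta=t/h$, so that $x_i'=x_{i+1}$ for $i\le n$. A \emph{stage} is an interval $[t_s,t_f)$, $t_f\le\infty$, on which \eqref{ctrl} is applied with fixed parameters. An \emph{excursion} is a maximal subinterval of a stage on which $|S|>\kappa$. On an excursion with left end $t_0$, the sign $e$ of $S$ is constant and $u=-eK$. There we define the \emph{monitor}
\begin{equation}\label{monitor}
q(t)=e\,\big(x_r(t)-x_r(t_0)\big)+N\,\frac{t-t_0}{h}.
\end{equation}
Outside excursions we set $q=0$. The next lemma shows that the inequality $q<1$ certifies the accuracy, whatever the bounds and the lag may be.

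\begin{lemma}\label{lem2}
There is a nondecreasing function $Q$, depending only on $r$, with the following property. If $q<1$ throughout a stage, then $|x|\le Q(|x(t_s)|)$ on the stage, and at all its times $t\ge t_s+hQ(|x(t_s)|)$ we have
\[
|S|\le2,\qquad |z_i|\le3^ra\,h^{r+1-i},\quad i=1,\dots,r .
\]
Moreover, every excursion that starts from $|S|=\kappa$ lasts at most $h/(5\cdot2^r)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem2}]
If $|S(t_s)|>\kappa$, then on the first excursion
\[
-\ell_n<e\,x_r(t)<|x_r(t_s)|+1-N(t-t_s)/h .
\]
The length of this excursion in the time $\theta$, and the size of $x$ on it, are thus bounded in terms of $|x(t_s)|$. Every other excursion starts from $|S(t_0)|=\kappa$. On it, as long as $|S|\le2$, Lemma \ref{lem1}$(i)$ and $N-3\cdot2^r=5\cdot2^r$ give
\[
\kappa<|S(t)|\le\kappa+q(t)-5\cdot2^r(t-t_0)/h<2 .
\]
Hence $|S|$ never reaches $2$, and $t-t_0<h/(5\cdot2^r)$. We conclude by applying Lemma \ref{lem1}$(ii)$ from the first time at which $|S|\le\kappa$, noting that $|x_r|\le2+\ell_n$ from that time on.
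\end{proof}

\begin{lemma}\label{lem3}
Assume (H1), (H2) and $\Phi\le K\le2\Phi$. If $t$ lies in an excursion and $|u|\le K$ up to time $t$, then
\begin{equation}\label{key}
a\,h\,q(t)\le4\gamma_M\Phi\tau-\big(\gamma_m(K-\Phi)-Na\big)(t-t_0).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem3}]
The control is constant on $(t_0,t]$. For $\xi$ in this interval, (H2) gives $|v(\xi)-u(\xi)|\le2K\omega(\xi-t_0)$. Hence, almost everywhere,
\[
e\,\dot z_r=\gamma\,(e\varphi/\gamma-K)+e\gamma\,(v-u)
\le-\gamma_m(K-\Phi)+4\gamma_M\Phi\,\omega(\xi-t_0).
\]
It remains to integrate and to use $z_r=a\,h\,x_r$.
\end{proof}

These lemmas settle the case of known bounds. The powers of $\tau$ below are those of \cite{Levant,LevantFridman}. What matters for us is the dependence on the other parameters.

\begin{theorem}\label{robust}
Assume (H1) and (H2) with $\tau>0$, and apply \eqref{ctrl} with
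\[
K=(1+\eta)\Phi,\qquad a=\frac{\eta\gamma_m\Phi}{N},\qquad
h=\frac{5N\gamma_M\tau}{\eta\gamma_m},\qquad\kappa=1 .
\]
Then, for every $z(0)$, we have $\nz{z(t)}\le(15N)^rE_\eta$ after a finite time.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{robust}]
Here $ah=5\gamma_M\Phi\tau$ and $\gamma_m(K-\Phi)=Na$. Thus \eqref{key} gives $q\le4/5$, and Lemma \ref{lem2} applies.
\end{proof}

\section{Adaptive Controller}
From now on $\Phi$, $\gamma_m$, $\gamma_M$ and the actuator are unknown. Choose $\delta>0$, as small as desired. We use \eqref{ctrl} with two adaptive parameters $K$ and $a$, and with
\begin{equation}\label{param}
a_0=\frac{\eta\delta}{12N},\qquad
h=h(a)=\min_{1\le i\le r}\left(\frac{\eps_i}{3^ra}\right)^{\frac1{r+1-i}},\qquad
\kappa=\frac{a_0}{a}.
\end{equation}
The function $h(a)$ is decreasing and $a\,h(a)$ is nondecreasing. Initially $(K,a)=(\delta,a_0)$. A stage ends at the first time $t$ at which $q(t)=1$. The next stage begins at once, with
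\begin{equation}\label{update}
(K,a)\ \leftarrow\
\begin{cases}
(K,\ 2a) & \text{if } t-t_0<h/(2N)\quad\text{(fast update)},\\[2pt]
\big((1+\eta/3)K,\ a_0\big) & \text{otherwise}\quad\text{(slow update)}.
\end{cases}
\end{equation}
This rule is well defined. Indeed, $q$ starts from $0$ on each excursion and $x_r$ is locally Lipschitz. With frozen parameters, $q$ therefore reaches $1$ on only finitely many excursions in a bounded interval. Every stage has positive length, and $q<1$ on it.

We take the bound $\Phi$ in (H1) large enough for
\begin{equation}\label{floor}
\Phi\ge\delta\max(1,1/\gamma_m).
\end{equation}
Our main result is the following.

\begin{theorem}\label{main}
Assume (H1), (H2), \eqref{floor} and
\begin{equation}\label{margin}
E_\eta\le c_r:=(144N)^{-r}.
\end{equation}
Then, for every $z(0)\in\mathbb R^r$, the solution of System \eqref{sys} under the controller \eqref{ctrl}, \eqref{param}, \eqref{update} exists for all $t\ge0$, has finitely many updates, and satisfies:
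\begin{description}
\item[$(i)$] $\nz{z(t)}\le1$ for all sufficiently large $t$;
\item[$(ii)$] $|u(t)|\le(1+\eta)\Phi$ for all $t\ge0$;
\item[$(iii)$] $\limsup|u|\le\limsup|\varphi/\gamma|+\delta/\gamma_m+L\tau$.
\end{description}
The constant $L$ depends only on $r,\eps,\eta,\delta,\Phi,\gamma_M$ and $\omega(0)$. Both $\sup|z|$ and the total time spent in $\{\nz z>1\}$ are bounded in terms of these quantities and of $|z(0)|$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
We show first that slow updates stop once $K$ is slightly larger than $\Phi$, and then that fast updates are finite in number. The accuracy will follow from Lemma \ref{lem2}.

\emph{Step 1: the amplitude.} Let $K^*$ be the first number of the form $\delta(1+\eta/3)^k$, $k\ge0$, that is at least $(1+\eta/3)\Phi$. Since $\delta\le\Phi$,
\[
K^*\le(1+\eta/3)^2\Phi\le(1+\eta)\Phi\le2\Phi .
\]
Put $a^*=\eta\gamma_m\Phi/(12N)$, $h^*=h(a^*)$ and $J=4\gamma_M\Phi\tau$. Then $a_0\le a^*$ by \eqref{floor}, and $\gamma_m(K^*-\Phi)\ge4Na^*$. We have $J/a^*=48N\gamma_M\tau/(\eta\gamma_m)$. For each finite $\eps_i$, Condition \eqref{margin} therefore gives
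\[
3^ra^*(J/a^*)^{r+1-i}\le\frac{(144N)^r}{12N}\,E_\eta\,\eps_i<\eps_i .
\]
This means that $J<a^*h^*$.

Consider a stage with $K=K^*$ and $a\le2a^*$. As $K$ never decreases, Lemma \ref{lem3} applies. If the stage ends at time $t$, then $q(t)=1$, and \eqref{key} gives
\[
a\,h(a)+2Na^*(t-t_0)\le J<a^*h^* .
\]
The first term shows that $a<a^*$. The second one then shows that $t-t_0<h^*/(2N)\le h(a)/(2N)$. The update is thus fast, and the next stage again has $K=K^*$ and $a\le2a^*$. If $K$ ever reaches $K^*$, it does so with $a=a_0\le a^*$. By induction, no slow update occurs afterwards. Hence $K\le K^*$ in all stages.

\emph{Step 2: the number of updates.} By Step 1 and (H2),
\[
|\dot z_r|\le A:=\gamma_M\Phi\,\big(3+4\omega(0)\big).
\]
At a fast update, \eqref{monitor} yields
\[
\frac12<e\,\big(x_r(t)-x_r(t_0)\big)\le\frac{A\,(t-t_0)}{a\,h}<\frac{A}{2Na},
\]
so $a<A/N$ before the update. Consequently $a\le\bar a:=2A/N$ in all stages. The number of stages is at most
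\[
\big(1+\log_{1+\eta/3}(2\Phi/\delta)\big)\big(1+\log_2(\bar a/a_0)\big).
\]
The last stage is therefore unbounded and the solution is global. With Step 1, this proves $(ii)$.

\emph{Step 3: the accuracy.} Lemma \ref{lem2} applies to every stage, and $3^ra\,h(a)^{r+1-i}\le\eps_i$ by \eqref{param}. The last stage gives $(i)$. Since $a\in[a_0,\bar a]$, the same lemma bounds $|z|$ on a stage, and the time spent there in $\{\nz z>1\}$, in terms of $|z(t_s)|$. Induction on the stages gives the two uniform bounds.

\emph{Step 4: the asymptotic amplitude.} We work in the last stage, after a time $t_1$ beyond which $|S|\le2$. With $\psi=\varphi/\gamma+v-u$, we have
\begin{equation}\label{Sdot}
a\,h\,\dot S=\dot z_r+a\,g_n'=\gamma\,\big(u+\psi+a\,g_n'/\gamma\big).
\end{equation}
By Lemma \ref{lem1}$(i)$,
\[
|\dot u|\le\frac{K(A+Na)}{a_0\,h}\le L:=\frac{6\Phi A}{a_0\,h(\bar a)} .
\]
Splitting the supremum in (H2) at $s=t-t_1$ gives $|v-u|\le\max\{L\tau,\,2K\omega(t-t_1)\}$, so $\limsup|v-u|\le L\tau$. It is thus enough to prove that $\limsup|u|\le\beta:=\limsup|\psi|+\delta/\gamma_m$, and we may assume $\beta<K$.

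For large $t$ we then have $|\psi|<K$, so $e\,x_r$ does not increase on excursions. Late excursions start from $|S|=\kappa$ and last at most $h/(5\cdot2^r)$. By Lemma \ref{lem1}$(iii)$, the number $s_\infty=\limsup|S|$ satisfies $s_\infty\le\kappa+s_\infty/5$, whence $s_\infty\le2\kappa$. The same lemma now gives $\limsup a|g_n'|\le2^{r+1}a_0\le\delta/48$. Therefore $|\psi+a\,g_n'/\gamma|\le\beta-\delta/(2\gamma_m)$ for almost all large $t$. By \eqref{Sdot}, $a\,h\,\frac{d}{dt}|S|\le-\delta/2$ at such times whenever $|S|\ge\kappa\beta/K$. Hence $|S|\le\kappa\beta/K$ eventually, that is, $|u|\le\beta$.
\end{proof}

\noindent\textbf{Discussion:} For an ideal actuator, \eqref{margin} always holds, and under the hypothesis of \cite{HLC} one can take $\Phi=\max\{\bar\varphi/\gamma_m,\delta,\delta/\gamma_m\}$. Theorem 3 of \cite{HLC} prescribes only the lower limit of a Lyapunov function $V_1$, and bounds the adaptive gain asymptotically by a number larger than $2\bar\varphi/\gamma_m$. If the box is chosen inside the desired sublevel set of $V_1$, then $(i)$ prescribes the upper limit. Item $(ii)$ covers the transient as well, unlike the bound on the control in \cite{Barrier}, and does not depend on $z(0)$. Item $(iii)$ shows that, for small lag, the control comes down when the perturbation does, although $K$ is monotone. If only $z_1$ is constrained, \eqref{margin} reads
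\[
\tau\le\frac{\eta^{1-1/r}}{144N}\,\frac{\gamma_m}{\gamma_M}
\left(\frac{\eps_1}{\gamma_m\Phi}\right)^{1/r}.
\]
Some floor such as \eqref{floor} is needed: without one, $(ii)$ would force $u=0$ when $\varphi=0$, and $(i)$ would fail.

Items $(i)$ and $(ii)$ extend to an input gain of unknown constant sign, with $|\gamma|$ in (H1). It suffices to reverse the sign of the feedback and reset $a$ at every slow update, and to increase $K$ only at every second one. Step 1 then applies as soon as $K=K^*$ and the sign is correct, while Steps 2 and 3 do not use the sign.

\medskip
We next remove Condition \eqref{margin}. Let $\Delta:(0,\infty)\to[1,\infty)$ be nondecreasing and unbounded, and choose a nondecreasing sequence $M_j\ge\delta$ with $\Delta(M_j/4)\ge2^{j+1}$. The \emph{restarted controller} performs runs $j=0,1,\dots$. Run $j$ is the above controller, started from $(K,a)=(\delta,a_0)$, with $\eta=1$ and tolerances $2^j\eps_i$. It is abandoned at the first update that would give $K>M_j$. The control is then zero for a time
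\[
T_j=\frac{M_j}{\delta}\left(\frac{2^{j+1}\eps_1}{\delta}\right)^{1/r},
\]
after which run $j+1$ begins.

\begin{theorem}\label{alllag}
Assume (H1), (H2) and \eqref{floor}, with no restriction on $\tau$. Under the restarted controller, for every $z(0)$, the signals $z$ and $u$ are bounded on $[0,\infty)$, and
\[
\nz{z(t)}\le\max\{\Delta(\Phi),\ 4E_1/c_r\}
\]
for all sufficiently large $t$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{alllag}]
In each run $K$ and $\dot z_r$ are bounded, so the argument of Step 2 shows that the run has finitely many updates. If run $j$ is never abandoned, then $u$ is bounded, and Lemma \ref{lem2} shows that $z$ is bounded and that $\nz z\le2^j$ eventually.

Let $j\ge0$ be the least integer with $2^{j+1}>\Delta(\Phi)$ and $2^j\ge2E_1/c_r$. Then $2^j\le\max\{\Delta(\Phi),4E_1/c_r\}$ and $M_j>4\Phi$. It suffices to show that run $j$, if it is reached, is not abandoned.

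Let $\tilde u$ be equal to $u$ from the start of this run on, and to zero before. If $j\ge1$, then \eqref{floor} gives $\delta\tau^r/\eps_1\le E_1\le2^j$, and so
\[
\omega(T_{j-1})M_{j-1}\le\tau M_{j-1}/T_{j-1}\le\delta\le\Phi .
\]
In all cases, therefore, we have during the run
\[
|v(t)-\tilde u(t)|\le\sup_{s\ge0}\,\omega(s)|\tilde u(t-s)-\tilde u(t)|+\Phi .
\]
With $p=\Phi\,\sigma((v-\tilde u)/\Phi)$, the pair $(\tilde u,v-p)$ satisfies the inequality in (H2), and $\varphi+\gamma p$ satisfies (H1) with the bound $2\Phi$. For this bound and the tolerances $2^j\eps_i$, the index \eqref{index} equals $2E_1/2^j\le c_r$. Step 1 uses (H1) and (H2) only along the trajectory. It shows that no update takes $K$ above $4\Phi<M_j$.
\end{proof}

\section{Limits of performance}
In this section a \emph{causal controller} is any deterministic rule that assigns to each history $z|_{[0,t]}$ a value $u(t)\in\mathbb R\cup\{\infty\}$, measurably in $t$. The value $\infty$ accounts for laws that cease to be defined on a barrier, and it counts as an unbounded control. A trajectory is a locally absolutely continuous curve $z$ that satisfies \eqref{sys} almost everywhere with the control that it generates.

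The \emph{delayed system} is \eqref{sys} with $v(t)=u(t-\tau)$, $\tau>0$. A pair $(\varphi,\gamma)$ is \emph{admissible} if $\gamma_m\le\gamma\le\gamma_M$ and $|\varphi|\le\bar\varphi:=\gamma_m\Phi$. This is the class of \cite{HLC}, and it is contained in (H1).

\begin{theorem}\label{lower}
Consider the delayed system with any $z(0)$ and any causal controller, which may depend on $\Phi,\gamma_m,\gamma_M$ and $\tau$. Then:
\begin{description}
\item[$(i)$] for some admissible pair, $\sup|u|>(1+\eta)\Phi$ or $\limsup\nz z\ge(64r)^{-r}E_\eta$;
\item[$(ii)$] for some admissible pair, $u$ is unbounded or $\limsup\nz z\ge(64r)^{-r}E_1$.
\end{description}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{lower}]
We construct $(\varphi,\gamma)$ successively on the cells $[k\tau,(k+1)\tau)$. The values of $v$ on a cell are fixed by the trajectory before that cell. If they are unbounded, we are done. Otherwise let $V$ be the integral of $|v|$ over the cell. The largest and the smallest attainable values of $z_r$ at the end of the cell differ by $2\bar\varphi\tau+(\gamma_M-\gamma_m)V$. One of these two choices, which we call a \emph{kick}, thus ends with
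\begin{equation}\label{kick}
|z_r|\ge\bar\varphi\tau+(\gamma_M-\gamma_m)V/2 .
\end{equation}
Put $W_0=\gamma_M\Phi\tau/4$. If $V\ge\Phi\tau/2$, a kick gives $|z_r|\ge W_0$. If not, the choice $(\varphi,\gamma)=(\bar\varphi,\gamma_m)$ increases $z_r$ by at least $\bar\varphi\tau/2$. Whatever the past, we can therefore reach $|z_r|\ge W_0$ at the end of finitely many cells.

We also note that if $|z_r|\ge W_0/2$ on a closed interval of length $T$, then on that interval
\begin{equation}\label{diff}
\max|z_i|\ge\frac{\gamma_M\Phi\tau}{8}\left(\frac{T}{2r}\right)^{r-i},\qquad i=1,\dots,r .
\end{equation}
Indeed, the finite difference of $z_i$ of order $r-i$ and step $T/r$ is an iterated integral of $z_r$, which has constant sign. Its modulus is at least $(W_0/2)(T/r)^{r-i}$ and at most $2^{r-i}\max|z_i|$.

$(i)$ Once $|z_r|\ge W_0$, take $\gamma=\gamma_m$ and $\varphi=-\bar\varphi\,\sigma(v/\Phi)$ on enough cells to cover the time
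\[
T=\frac{W_0}{2\eta\bar\varphi}=\frac{\gamma_M\tau}{8\eta\gamma_m},
\]
and then repeat the whole procedure. If $|u|\le(1+\eta)\Phi$ at all times, then $|\dot z_r|\le\eta\bar\varphi$ on these cells, so $|z_r|\ge W_0/2$ for a time $T$. Thus \eqref{diff} holds on arbitrarily late intervals, which gives the claim.

$(ii)$ Let $\rho=\gamma_M/\gamma_m$. Suppose first that $\rho\le16$, and let $i$ attain the maximum in $E_1$. On each cell take $\gamma=\gamma_m$. One of the constants $\varphi=\pm\bar\varphi$ gives, at the end of the cell,
\[
|z_i|\ge\frac{\bar\varphi\,\tau^{r+1-i}}{(r+1-i)!}\ge(16r)^{-r}\eps_iE_1 .
\]

Suppose now that $\rho>16$, and put $\nu=\lfloor\rho/16\rfloor\ge\rho/32$. We proceed in rounds. A round begins by reaching $|z_r|\ge W:=W_0$. On each following cell, if $V\ge8W/\gamma_M$, we kick, obtain $|z_r|\ge2W$ from \eqref{kick}, and double $W$. Otherwise we take $(\varphi,\gamma)=(0,\gamma_m)$, and $z_r$ varies by at most $8W/\rho$. The round ends after $\nu$ consecutive cells of the second kind, on which $|z_r|\ge W/2\ge W_0/2$. If some round never ends, then $W\to\infty$ and $u$ is unbounded. Otherwise \eqref{diff} holds with $T=\rho\tau/32$ in every round, which gives the claim.
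\end{proof}

Theorem \ref{lower}$(i)$ shows that Theorem \ref{robust} and Condition \eqref{margin} are optimal up to constants depending only on $r$. Item $(ii)$ does the same for the term $E_1$ in Theorem \ref{alllag}. It remains to explain the term $\Delta(\Phi)$, and the absence in Theorem \ref{main} of exact convergence and of invariance of the box. The fragility of universal adaptive controllers is well known \cite{GeorgiouSmith}, and item $(ii)$ below is related to \cite[Proposition 4]{Ovalle}. There the perturbation is chosen large for the given sampling step, whereas here it can be arbitrarily small.

\begin{proposition}\label{nogo}
Fix a causal controller and $z(0)=0$. Call \emph{ideal} the trajectories of \eqref{sys} with $v=u$, $\gamma\equiv1$ and $\varphi$ bounded.
\begin{description}
\item[$(i)$] Suppose that every ideal trajectory on $[0,\infty)$ satisfies $\limsup\nz z\le D(\sup|\varphi|)$, where $D$ is finite and nondecreasing. Then for all $\tau,\Phi>0$, the delayed system with $\gamma_m=\gamma_M=1$ has an admissible perturbation for which $U=\sup|u|$ is infinite or satisfies $D(\Phi+2U)\ge(64r)^{-r}E_1$.
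\item[$(ii)$] Suppose that $|z_1|$ is bounded by one and the same constant along all ideal trajectories on bounded intervals. Then for all $\tau,\bar\varphi>0$ and every sufficiently small constant $\gamma>0$, the delayed system has a perturbation with $|\varphi|\le\bar\varphi$ for which $u$ is unbounded on a bounded interval.
\end{description}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{nogo}]
$(i)$ Take the trajectory given by Theorem \ref{lower}$(ii)$. If $U<\infty$, it is also an ideal trajectory for the perturbation $\varphi+v-u$, which is bounded by $\Phi+2U$.

$(ii)$ Let $z^*$ be the motion of the chain with $z^*(0)=0$ and $\dot z_r^*=\bar\varphi/2$, and let $u^*$ be the control that this history generates. If $u^*$ is bounded on $[0,T]$, then $z^*$ is an ideal trajectory there, with $\varphi=\bar\varphi/2-u^*$. This is impossible for large $T$, because $z_1^*\to\infty$. Hence the infimum $T^*$ of the times $T$ such that $u^*$ is unbounded on $[0,T]$ is finite. On $[0,T^*+\tau/2]$, the signal $u^*$ is unbounded while $v^*=u^*(\cdot-\tau)$ is bounded. If $\gamma|v^*|\le\bar\varphi/2$ on this interval, then $z^*$ is a trajectory of the delayed system on it, with the admissible perturbation $\varphi=\bar\varphi/2-\gamma v^*$.
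\end{proof}

\noindent\textbf{Discussion:} Since $E_1\to\infty$ with $\tau$, item $(i)$ shows that no controller satisfies Theorem \ref{alllag} with a bounded $\Delta$, or with a bound on $u$ independent of $\tau$. The case $D=0$ shows that convergence to the origin for all unknown bounds entails an unbounded control, for some perturbation, under every positive delay.

The hypothesis of $(ii)$ is the confinement property of barrier and funnel controllers with bounded prescribed sets, such as that of \cite{Barrier}. For a constant $\gamma\le1$ and $\bar\varphi\ge\delta$, the bound $\Phi=\bar\varphi/\gamma$ satisfies \eqref{floor}. The index $E_\eta$ is then independent of $\gamma$ and tends to zero with $\tau$. Every such controller therefore blows up on some plants covered by Theorem \ref{main}. Conversely, any controller that keeps $u$ bounded on all these plants must let some trajectories issued from the origin leave the box.

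\section{Conclusions}
We have studied perturbed integrator chains whose uncertainty bounds and actuator are both unknown. For perturbation bounds above the floor \eqref{floor}, a single adaptive controller reaches the prescribed accuracy with $|u|\le(1+\eta)\Phi$ whenever $E_\eta\le(144N)^{-r}$. No causal controller can guarantee this when $E_\eta>(64r)^r$. Ignorance of the plant thus costs at most a factor depending on $r$ in the admissible lag. With restarts, every lag is tolerated, and the accuracy has the optimal order above a slowly growing level $\Delta(\Phi)$. Our constants are conservative, and we bound the total time spent outside the box but not the time of the last exit. Sampled or noisy measurements of the state are not covered.

\end{document}
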